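# Convergence of Gradient Descent for Deep Linear Neural Networks Without a Deficiency Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on a linear neural network of depth $N\ge3$, trained with the $\ell_2$ loss over whitened data. Arora, Cohen, Golowich and Hu (2019) proved linear convergence when the initial weights are approximately balanced and have a deficiency margin. They left open the customary case of small, independent random layers, where no margin exists once there are two inputs and two outputs.

We prove that gradient descent converges to a global minimum from the point $sz$, for almost every $z$ and all sufficiently small $s$. The depth, widths and target are arbitrary. The loss descends through the optimal values of ranks $0,1,2,\dots$ in turn, spending $\Theta(s^{2-N}/\eta)$ iterations at each suboptimal one, where $\eta\le s^2$ is the learning rate. For the architectures and targets treated by Arora et al., it then decays at the linear rate that their theorem assigns to the largest possible margin. Layer-wise Gaussian initialization therefore succeeds with probability tending to one as $s\to0$. For scalar regression we also give an explicit iteration bound, polynomial at every fixed depth.

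## 1 Introduction

A linear network with three or more layers has saddle points at which the Hessian has no negative eigenvalue. General results on saddle avoidance do not apply to them, so convergence proofs must follow the trajectory of the optimizer.

Arora et al. (2019a) did this under two conditions on initialization. The layers must be approximately balanced, and their product $W$ must have a *deficiency margin* $c>0$ with respect to the target $\Phi$, meaning $\|W-\Phi\|_F\le\sigma_{\min}(\Phi)-c$. For a suitable learning rate $\eta$, the loss then falls below $\epsilon$ within $\eta^{-1}c^{-2(N-1)/N}\log(\ell(0)/\epsilon)$ iterations. The margin places the initial loss below every saddle, so no saddle has to be crossed.

Small random weights start next to the saddle at the origin. Two results come closest to handling them when there are several outputs. Jacot et al. (2021) followed gradient flow from the origin to the next saddle, with probability at least $1/2$ when $N>3$, and conjectured the rest of the trajectory. Luo et al. (2025) proved global convergence for four square layers, a target with equal singular values, and a loss with an added balancing penalty. For real weights their success probability is close to $1/2$.

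We follow the whole trajectory, for every depth $N\ge3$, all widths and every target, with no penalty and with success probability tending to one. The proof has three ingredients.

1. Near each saddle, the part of the network that has not yet been learned behaves like a narrower network initialized near zero.
2. The leading-order dynamics of such a network preserve volume, which forces almost every trajectory to escape.
3. The map from the unlearned part at one saddle to the unlearned part at the next pulls null sets back to null sets. One random initialization therefore suffices for all the escapes.

Section 2 fixes the setting. Section 3 states the results and derives the main theorem from four lemmas. Section 4 compares with earlier work, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Gradient Descent for Deep Linear Neural Networks

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\hat x=x/|x|$. A network is a tuple $w=(W_1,\dots,W_N)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$. Throughout, $N\ge3$. Put $W_{i:j}=W_j\cdots W_i$, with empty products equal to the identity, and $W=W_{1:N}$. Over whitened data the $\ell_2$ loss equals, up to a constant,
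$$L_\Phi(w)=\tfrac12|W-\Phi|^2 .$$
We abbreviate $L=L_\Phi$. Gradient descent is the iteration $w_{i+1}=w_i-\eta\nabla L(w_i)$, and $\ell(i)=L(w_i)$.

The singular values of $\Phi$ and $W$ are $\sigma_1\ge\sigma_2\ge\cdots$ and $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Set
$$r=\min\{\operatorname{rank}\Phi,d_0,\dots,d_N\},\qquad \ell_k^*=\tfrac12\sum_{i>k}\sigma_i^2 .$$
Then $\ell_k^*$ is the least loss of a matrix of rank at most $k$, and $\min L=\ell_r^*$.

Near the origin, $-\nabla L$ agrees to leading order with the gradient of the *correlation* $f_\Phi(w)=\langle\Phi,W\rangle$. The gradient with respect to layer $j$ is
$$\nabla_jL=W_{j+1:N}^\top GW_{1:j-1}^\top,\qquad G=W-\Phi,$$
and the same formula with $G=-\Phi$ gives $-\nabla_jf_\Phi$. In both cases $\nabla_j W_j^\top=W_{j+1}^\top\nabla_{j+1}$. Hence both gradient flows conserve
$$D_j(w)=W_{j+1}^\top W_{j+1}-W_jW_j^\top,\qquad 1\le j<N$$
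(Arora et al., 2018). Let $\Delta(w)=\max_j|D_j(w)|$, and call $w$ *balanced* if $\Delta(w)=0$. A balanced network whose product has rank $p$ can be written as
$$W_j=\sum_{i\le p}\lambda_i^{1/N}u_{j,i}u_{j-1,i}^\top, \tag{1}$$
where each family $(u_{j,i})_i$ is orthonormal. For $k\le r$, let $\mathcal S_k$ be the compact set of balanced networks whose product is a best rank-$k$ approximation of $\Phi$.

A *rotation* replaces $W_j$ by $O_j^\top W_jO_{j-1}$ and $\Phi$ by $O_N^\top\Phi O_0$, with all $O_j$ orthogonal. Rotations commute with the dynamics above.

## 3 Convergence Analysis

### 3.1 Deflation and Regularity

Our first notion isolates the unlearned part of a network.

**Definition 1.** Suppose $\lambda_k>\lambda_{k+1}$. Let $U_0$ be the span of the top $k$ right singular vectors of $W$, and let $U_j=W_{1:j}U_0$. A *frame* is a tuple $O=(O_0,\dots,O_N)$ of orthogonal matrices such that the first $k$ columns of $O_j$ span $U_j$. In a frame,
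$$\tilde W_j:=O_j^\top W_jO_{j-1}=\begin{pmatrix}A_j&Y_j\\0&B_j\end{pmatrix},\qquad O_N^\top\Phi O_0=\begin{pmatrix}\Phi^{11}&\Phi^{12}\\\Phi^{21}&\Psi\end{pmatrix}.$$
The *$k$-th deflation* is $\mathcal Q_k(w,\Phi)=(b,\Psi)$, where $b=(B_1,\dots,B_N)$. Empty blocks are allowed, and $\mathcal Q_0$ is the identity. We call $w$ *$(k,K)$-split* if $a=\min_j\sigma_{\min}(A_j)$ satisfies $\max_j\|B_j\|\le a/4$ and $|w|\le Ka$.

The deflation is unique up to rotation. Since $U_0$ and $U_N$ are singular subspaces of $W$,
$$\tilde W_{1:N}=\operatorname{diag}(A_{1:N},B_{1:N}). \tag{2}$$
Thus $B_{1:N}$ carries the remaining singular values and vectors of $W$, and $\mathcal Q_1\circ\mathcal Q_k=\mathcal Q_{k+1}$ whenever the left side is defined. Being split is invariant under scaling. By (1) and continuity, a compact set of balanced networks of rank $k\geq1$ has a neighborhood that is $(k,K)$-split for some $K$.

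Along a curve we always *transport* frames in the manner of Kato (1966), by solving $\dot O_j=(\dot\Pi_j\Pi_j-\Pi_j\dot\Pi_j)O_j$, where $\Pi_j$ is the orthogonal projector onto $U_j$. The solution remains a frame, and
$$\Omega_j:=O_j^\top\dot O_j=\begin{pmatrix}0&-\omega_j^\top\\\omega_j&0\end{pmatrix},\qquad|\omega_j|\le|\dot\Pi_j| .$$

The next lemma says that deflating an approximate gradient flow gives another one. The error is proportional to the speed $|\dot w|$, so it stays small over long plateaus.

**Lemma 1.** Let $(w(t),\Phi(t))$ be piecewise $C^1$, with $w(t)$ always $(k,K)$-split. Put $e=\dot w+\nabla L_\Phi(w)$ and $(b,\Psi)=\mathcal Q_k(w,\Phi)$. For a constant $C$ depending only on $K$ and the architecture:

1. $\|Y_j\|\le C\Delta(w)/|w|$ and $\Delta(b)\le C\Delta(w)$.
2. $|\dot b+\nabla L_\Psi(b)|\le C\big(|e|+\Delta(w)|w|^{-2}|\dot w|\big)$.
3. $|\omega_j|\le C|d\hat w/dt|$ and $|\dot\Psi|\le|\dot\Phi|+C\big(|\Phi^{12}|+|\Phi^{21}|\big)|d\hat w/dt|$.

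The same holds with $-f$ in place of $L$.

*Proof.* See Appendix A.1. ∎

Our second notion describes the initializations that pass every saddle. The *ascent trajectory* of $(z,\Phi)$ solves $\dot\zeta=\nabla f_\Phi(\zeta)$ with $\zeta(0)=z$. Let
$$\mathcal M_\Phi=\big\{(N^{-1/2}u_ju_{j-1}^\top)_{j=1}^N:\ |u_0|=\dots=|u_N|=1,\ u_N^\top\Phi u_0=\sigma_1\big\}.$$

**Definition 2.** Every pair $(z,\Phi)$ with $r=0$ is *regular*. A pair with $r\ge1$ is *regular* if its ascent trajectory blows up in finite time and, at that time, $\hat\zeta$ converges to a point of $\mathcal M_\Phi$ and $\mathcal Q_1(\zeta,\Phi)$ converges to a regular pair.

The limiting target has singular values $\sigma_2,\sigma_3,\dots$, and every dimension drops by one. So $r$ drops by one and the recursion terminates. A regular pair thus generates a sequence
$$(z,\Phi)=(z_0,\Phi_0),\ (z_1,\Phi_1),\ \dots,\ (z_r,\Phi_r).$$
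Set $\tau_0=0$, let $\tau_{k+1}-\tau_k>0$ be the blow-up time of $(z_k,\Phi_k)$ for $k<r$, and set $\tau_{r+1}=\infty$.

**Lemma 2.** If $r\ge1$, then $\mathcal M_\Phi$ is the set of maximizers of $f_\Phi$ on the unit sphere, and $(z,\Phi)$ is regular for Lebesgue-almost every $z$.

*Proof.* See Appendix A.2. ∎

### 3.2 Main Theorem

**Theorem 1.** Let $N\ge3$, let $d_0,\dots,d_N\ge1$, and let $\Phi\ne0$. For every $z$ with $(z,\Phi)$ regular, hence for almost every $z$, gradient descent from $w_0=sz$ has the following properties, uniformly over learning rates $0<\eta\le s^2$.

**(a)** If $0\le k\le r$ and $\tau_k<\tau<\tau_{k+1}$, then $\ell(\lceil\tau s^{2-N}/\eta\rceil)\to\ell_k^*$ as $s\to0$.

**(b)** For all sufficiently small $s$, the iterates converge to a global minimum.

**(c)** Suppose $r=\min\{d_0,d_N\}$, and fix $\tau>\tau_r$. For all sufficiently small $s$ and all $0<\epsilon\le\ell(0)$, we have $\ell(T)\le\epsilon$ whenever
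$$T\ \ge\ \frac{\tau}{\eta\,s^{N-2}}+\frac1{\eta\,\sigma_{\min}(\Phi)^{2(N-1)/N}}\log\frac{\ell(0)}\epsilon . \tag{3}$$

#### 3.2.1 On the Assumptions Made

The condition in (c) says that $\Phi$ has full rank and that no hidden layer is a bottleneck. A deficiency margin implies both. The second term of (3) is the bound of Arora et al. (2019a) at $c=\sigma_{\min}(\Phi)$, the largest value a margin can take. By (a), the first term is sharp: $\tau$ cannot be taken below $\tau_r$.

When $\min\{d_0,d_N\}\ge2$ we have $|\Phi|\ge\sqrt2\,\sigma_{\min}(\Phi)$, so no sufficiently small initialization has a margin. Their theorem then applies to none of these initializations. It does cover some that are far from zero, such as the identity when $\Phi$ is close to it, and ours does not address those.

An exceptional set is unavoidable. If $N$ is even, $\Phi=-I$ and $z=(I,\dots,I)$, all layers remain equal to a common multiple of $I$, so $W$ never approaches $\Phi$.

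The threshold for $s$ and the times $\tau_k$ depend on $z$, $\Phi$ and the architecture. We do not bound them explicitly. Theorem 2 below is explicit for scalar regression.

#### 3.2.2 Proof

Fix a regular pair $(z,\Phi)$ and any choice of $\eta=\eta(s)\le s^2$. Since this choice is arbitrary, the conclusions are uniform in $\eta$. Let $w(t)$ be the piecewise linear curve with $w(i\eta)=w_i$.

**Lemma 3.** There are $C,\gamma>0$ such that, for small $s$ and all $0\le t\le t'$,
$$|w|\le C,\qquad\Delta(w)\le Cs^2,\qquad|\dot w+\nabla L(w)|\le Cs^2|\dot w|,$$
$$\frac d{dt}L(w)=-(1+O(s^2))|\nabla L(w)|^2,\qquad\int_t^{t'}|\dot w|\le C\big(L(w(t))-L(w(t'))\big)^\gamma .$$

The central step is that gradient descent realizes the sequence $(z_k,\Phi_k)$.

**Lemma 4.** For each $0\le k\le r$ there are times $t_k=t_k(s)$, and frames at those times, such that $(b,\Psi)=\mathcal Q_k(w(t_k),\Phi)$ satisfies, as $s\to0$,
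$$s^{N-2}t_k\to\tau_k,\qquad\operatorname{dist}(w(t_k),\mathcal S_k)\to0,\qquad(b/s,\Psi)\to(z_k,\Phi_k). \tag{4}$$
If $k<r$ and $\tau_k<\tau<\tau_{k+1}$, then $\operatorname{dist}(w(t),\mathcal S_k)\to0$ uniformly on $[t_k,\tau s^{2-N}]$.

These lemmas are proved in Appendices A.3 and A.4.

*Proof of Theorem 1.* For $k<r$, part (a) follows from Lemma 4. Since $L(w(t_r))\to\min L$, Lemma 3 shows that the curve has length $o(1)$ after time $t_r$. It therefore stays within $o(1)$ of $\mathcal S_r$, which gives (a) for $k=r$.

Finite length also implies that the iterates converge. The limit is a critical point with loss $\min L+o(1)$. A polynomial has finitely many critical values, so (b) follows.

For (c), suppose $d_N\le d_0$. In the other case, use the last layer in place of the first. On $\mathcal S_r$, equation (1) gives $W_{2:N}W_{2:N}^\top=(\Phi\Phi^\top)^{(N-1)/N}$. Hence, for $t\ge t_r$,
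$$|\nabla L|^2\ge|W_{2:N}^\top(W-\Phi)|^2\ge(2-o(1))\,\sigma_r^{2(N-1)/N}L .$$
By Lemma 3, $\dot L\le-\sigma_r^{2(N-1)/N}L$ for $t\geq t_r$ and small $s$. Since $t_r\le\tau s^{2-N}$ and $L(w(t_r))\le\ell(0)$, this proves (3). ∎

### 3.3 Layer-Wise Independent Initialization

**Corollary 1.** Suppose $r=\min\{d_0,d_N\}$. Let $z$ have any distribution with a density, for example independent standard Gaussian entries. For every $p<1$ there are $s_0,\tau>0$ such that, with probability at least $p$, the guarantee (3) holds simultaneously for all $s\le s_0$ and $\eta\le s^2$.

*Proof.* Let $E_m$ be the set of $z$ for which
$$\ell(T)\le\ell(0)\exp\big(-\sigma_r^{2(N-1)/N}(\eta T-ms^{2-N})\big)$$
whenever $s\le1/m$, $\eta\le s^2$ and $\eta T\ge ms^{2-N}$. These sets are closed and increasing. By Theorem 1 their union has probability one. ∎

For scalar regression, Arora et al. (2019a, Theorem 2) obtain any success probability below $1/2$, using a specially balanced initialization. Our volume argument gives any probability below one, using independent layers. The normalization $|\Phi|=1$ below can be arranged by rescaling.

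**Theorem 2.** Let $N\ge3$, $d_N=1$ and $|\Phi|=1$. Let $P$ be the number of weights, let $0<\delta<1$, and put $M=10P/\delta$. Draw all weights independently from $\mathcal N(0,s^2)$ with $s\le M^{-11}$, and take $\eta\le1/(20N^2)$. With probability at least $1-\delta$, for every $0<\epsilon<1$ we have $\ell(T)\le\epsilon$ whenever
$$T\ge\frac{16}\eta\left(\Big(\frac{M^3}s\Big)^N+4\log\frac1\epsilon\right).$$

*Proof.* See Appendix A.5. ∎

With the largest permitted $s$ and $\eta$, this is $(P/\delta)^{O(N)}+O(N^2\log(1/\epsilon))$ iterations. The theorem includes width one, where Shamir (2019) proved lower bounds exponential in depth for standard random initializations.

## 4 Related Work

Several guarantees arrange for the trajectory to stay away from saddles. Some use structured initialization (Bartlett et al., 2018; Wu et al., 2019), and others use large width (Du and Hu, 2019). Min et al. (2023) use the conserved matrices $D_j$. Al Mamun et al. (2026) show that the three-layer certificate of Min et al. is positive with high probability for wide Gaussian networks. For a single output, Elkabetz and Cohen (2021) prove almost sure convergence from a random balanced initialization near zero. Two-layer networks are much better understood (Ye and Du, 2021; Zhang and Peyré, 2026).

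For general initialization, Bah et al. (2022) show that almost every gradient flow trajectory converges to a minimizer among matrices of some rank $k$. Nguegnang et al. (2024) extend this to gradient descent. That the limit is a global minimum is conjectured by Chitour et al. (2018) and by Bah et al. Theorem 1(b) proves this conclusion on an initial segment of almost every ray from the origin, for whitened data.

Incremental learning of singular values goes back to Saxe et al. (2014), for aligned initialization. Li et al. (2021) and Jacot et al. (2021) proposed the general saddle-to-saddle picture and proved results on its first step. Our use of the correlation and its flow on the sphere follows Jacot et al. and Kumar and Haupt (2024). Lemma 4 establishes the entire conjectured sequence of saddles for the whitened $\ell_2$ loss. It also identifies the transition times and needs no spectral gap.

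The closest global result is that of Luo et al. (2025), who name arbitrary depth and arbitrary targets as open directions. Theorem 1 covers both, removes their penalty, and raises the success probability for real weights from about $1/2$ to $1-o(1)$. Their bounds are polynomial in the dimension, which we obtain only in Theorem 2. They also use a monotone measure of alignment for balanced flows, related in spirit to the one in our Lemma 5.

## 5 Conclusion

Gradient descent on a deep linear network does not need a deficiency margin. From small generic weights it passes one saddle of each suboptimal rank and reaches a global minimum. Three questions remain open: polynomial dependence on the dimensions when there are several outputs, data that are not whitened, and almost sure convergence at a fixed initialization scale.

## References

- S. M. A. Al Mamun, Z. R. Prapti, M. R. Ameen (2026). What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.
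- S. Arora, N. Cohen, E. Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
- S. Arora, N. Cohen, N. Golowich, W. Hu (2019a). A convergence analysis of gradient descent for deep linear neural networks. ICLR.
- S. Arora, N. Cohen, W. Hu, Y. Luo (2019b). Implicit regularization in deep matrix factorization. NeurIPS.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. Information and Inference.
- P. Bartlett, D. Helmbold, P. Long (2018). Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML.
- Y. Chitour, Z. Liao, R. Couillet (2018). A geometric approach of gradient descent algorithms in linear neural networks. arXiv preprint.
- S. Du, W. Hu (2019). Width provably matters in optimization for deep linear neural networks. ICML.
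- O. Elkabetz, N. Cohen (2021). Continuous vs. discrete optimization of deep neural networks. NeurIPS.
- K. Falconer (1983). Differentiation of the limit mapping in a dynamical system. J. London Math. Soc. 27, 356–372.
- M. Hirsch, C. Pugh, M. Shub (1977). *Invariant Manifolds*. Springer.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- T. Kato (1966). *Perturbation Theory for Linear Operators*. Springer.
- A. Kumar, J. Haupt (2024). Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121.
- Z. Li, Y. Luo, K. Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR.
- S. Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna.
- M. Luo, W. Xu, X. Gao, M. Fazel, S. Du (2025). Global convergence of four-layer matrix factorization under random initialization. arXiv:2511.09925.
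- H. Min, R. Vidal, E. Mallada (2023). On the convergence of gradient flow on multi-layer linear models. ICML.
- G. Nguegnang, H. Rauhut, U. Terstiege (2024). Convergence of gradient descent for learning linear neural networks. Adv. Contin. Discrete Models.
- A. Saxe, J. McClelland, S. Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- O. Shamir (2019). Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT.
- L. Wu, Q. Wang, C. Ma (2019). Global convergence of gradient descent for deep linear residual networks. NeurIPS.
- T. Ye, S. Du (2021). Global convergence of gradient descent for asymmetric low-rank matrix factorization. NeurIPS.
- S. Zhang, G. Peyré (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

# Appendix

## A Deferred Proofs

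We use three standard results.

**(T1)** Near a critical point $x$, an analytic function $g$ satisfies $|\nabla g|\ge c|g-g(x)|^{1-\gamma}$ for some $c>0$ and $0<\gamma<1$. Its bounded gradient trajectories, in Euclidean space or on a sphere, have finite length and converge (Łojasiewicz, 1984).

**(T2)** For a smooth flow, the points that converge to equilibria having an eigenvalue with positive real part form a null set. This follows from the center-stable manifold theorem and a countable covering (Hirsch et al., 1977).

**(T3)** Let $\mathcal E$ be a submanifold of zeros of a smooth vector field. Suppose the linearization at each point of $\mathcal E$ has $\operatorname{codim}\mathcal E$ eigenvalues with negative real part. Then trajectories starting in some neighborhood of $\mathcal E$ converge to points of $\mathcal E$, and the limit is a $C^1$ function of the starting point (Falconer, 1983; Hirsch et al., 1977).

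The letters $C$ and $c$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 1

*Part 1.* Let $m=\max_j\|Y_j\|$. The upper right block of $O_j^\top D_jO_j$ is $A_{j+1}^\top Y_{j+1}-Y_jB_j^\top$. Hence $\|Y_{j+1}\|\le\Delta(w)/a+m/4$. By (2), $\sum_jA_{j+1:N}Y_jB_{1:j-1}=0$, so
$$\|Y_1\|=\Big\|\sum_{j\ge2}A_{2:j}^{-1}Y_jB_{1:j-1}\Big\|\le m/3 .$$
Together these give $m\le4\Delta(w)/(3a)$. The lower right block of $O_j^\top D_jO_j$ is $D_j(b)+Y_{j+1}^\top Y_{j+1}$, and $m^2\le m|w|\le C\Delta(w)$. This bounds $\Delta(b)$.

*Part 3.* The projectors $\Pi_j$ are smooth and scale invariant on the open set $\{\lambda_k>\lambda_{k+1}\}$. Split networks of norm one form a compact subset of it, because they satisfy $\lambda_k\ge a^N$, $\lambda_{k+1}\le(a/4)^N$ and $a\ge1/K$. This bounds $\omega_j$. Differentiating $O_N^\top\Phi O_0$ gives
$$\dot\Psi=(O_N^\top\dot\Phi O_0)^{22}-\omega_N\Phi^{12}-\Phi^{21}\omega_0^\top, \tag{5}$$
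which bounds $\dot\Psi$.

*Part 2.* Let $X_j$ be the upper right block of $\tilde W_{j+1:N}$, and express $G$ and $e$ in the frame. We have $G^{22}=B_{1:N}-\Psi$. The lower right block of $d\tilde W_j/dt=O_j^\top\dot W_jO_{j-1}-\Omega_j\tilde W_j+\tilde W_j\Omega_{j-1}$ therefore reads
$$\dot B_j+\nabla_jL_\Psi(b)=e_j^{22}-X_j^\top G^{12}B_{1:j-1}^\top-\omega_jY_j . \tag{6}$$
Here $\|X_j\|\le Cm|w|^{N-j-1}$ and $|\omega_j|\le C|\dot w|/|w|$. Also $W^\top G=W_1^\top\nabla_1L$, and by (2) the upper right block of the left side is $A_{1:N}^\top G^{12}$. Thus
$$|G^{12}|\le C|w|^{1-N}|\nabla L|\le C|w|^{1-N}(|\dot w|+|e|).$$
The right side of (6) is therefore at most $|e|+C(m/|w|)(|\dot w|+|e|)$ in norm. Part 1 and $m\le|w|$ finish the proof. For $-f$, repeat the argument with $G=-\Phi$. ∎

### A.2 Proof of Lemma 2

Write $f=f_\Phi$, and let $\varphi_\tau$ be its ascent flow.

**Step 1: almost every trajectory blows up.** The function $f$ is affine in each weight, so it is harmonic and $\varphi_\tau$ preserves volume. By homogeneity, $\frac d{d\tau}|\zeta|^2=2Nf(\zeta)$.

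Let $Z$ be the set of points in a closed ball about the origin whose trajectories satisfy $f\le0$ throughout. These trajectories stay in the ball, so $Z$ is compact and $\varphi_\tau(Z)\subseteq Z$. The two sets have equal volume. Hence, for every $T>0$,
$$T\int_Z|\nabla f|^2=\int_Z\int_0^T|\nabla f\circ\varphi_\tau|^2\,d\tau=\int_Z(f\circ\varphi_T-f)\le\int_Z|f| .$$
So $\nabla f=0$ almost everywhere on $Z$. Since $\nabla f$ is a nonzero polynomial map, $Z$ is null. Almost every trajectory therefore reaches $\{f>0\}$.

In the time variable $d\theta=|\zeta|^{N-2}d\tau$, the direction $\hat\zeta$ follows gradient ascent of $f$ on the unit sphere, and $d\log|\zeta|/d\theta=Nf(\hat\zeta)$. Once $f(\hat\zeta)$ is positive, it stays between two positive constants. Thus $|\zeta|$ grows exponentially as $\theta\to\infty$, and the total time $\int|\zeta|^{2-N}d\theta$ is finite.

**Step 2: the limiting direction.** By (T1), $\hat\zeta$ has finite length and converges to a point $w$ with $\nabla f(w)=\mu w$, where $\mu=Nf(w)>0$. The identity $\nabla_jf\,W_j^\top=W_{j+1}^\top\nabla_{j+1}f$ shows that $w$ is balanced. Write it as in (1), with $a_i=\lambda_i^{1/N}$. The equations for the first and last layers say that $(u_{N,i},u_{0,i})$ is a singular pair of $\Phi$ with singular value $\phi_i=\mu a_i^{2-N}$.

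The Hessian on the sphere is the restriction of $\nabla^2(f-\frac\mu2|\cdot|^2)$ to $w^\perp$. When only the $a_i$ vary, this function equals $\sum_i(\phi_ia_i^N-N\mu a_i^2/2)$. Its Hessian at $w$ is $N(N-2)\mu I$, which is positive definite. If $p\ge2$, this subspace meets $w^\perp$ nontrivially, so $w$ is linearly unstable.

If $p=1$ and $\phi_1<\sigma_1$, rotate $(u_{N,1},u_{0,1})$ through an angle $\alpha$ toward a top singular pair. Then $f$ is proportional to $\phi_1\cos^2\alpha+\sigma_1\sin^2\alpha$, so $w$ is again linearly unstable.

The remaining critical points with positive value form $\mathcal M_\Phi$, on which $f$ is constant. Hence $\mathcal M_\Phi$ is the set of maximizers. By (T2), it contains the limit of $\hat\zeta$ for almost every $z$.

**Step 3: the deflation converges.** Such a trajectory is eventually $(1,K)$-split, and $(b,\Psi)=\mathcal Q_1(\zeta,\Phi)$ satisfies $|b|/|\zeta|\to0$. The frames converge, by Lemma 1(3) and the finite length of $\hat\zeta$. Since $\Delta(\zeta)$ is constant, Lemma 1(2) gives
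$$|db/d\theta|\le C|b|^2/|\zeta|+C/|\zeta| .$$
As $|b|/|\zeta|\to0$, this shows that $|b|$ grows more slowly than every exponential in $\theta$. Since $|\zeta|$ grows exponentially, the right side is integrable, and $b$ converges.

**Step 4: the limit is almost always regular.** We use induction on $r$. The case $r=1$ is already proved, so let $r\ge2$. We introduce coordinates in which blow-up becomes convergence to an attracting manifold.

*Coordinates.* For block triangular tuples $\tilde w$ with scalar $A_j$, let $q_j$ be the first row of $D_j(\tilde w)$:
$$q_j=\big(A_{j+1}^2-A_j^2-|Y_j|^2,\ \ A_{j+1}Y_{j+1}-Y_jB_j^\top\big).$$
Consider the map $\tilde w\mapsto(A_1,b,q,(\tilde W_{1:N})^{12})$. At the point $A_j=1$, $Y_j=0$, $b=0$, its differential is
$$\big(dA_1,\ db,\ (2dA_{j+1}-2dA_j,\ dY_{j+1})_{j<N},\ dY_1\big),$$
which is invertible. By the inverse function theorem and homogeneity, the tuples satisfying (2) in a cone around this point are parametrized by
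$$\tilde w=\varepsilon^{-1}\chi(\varepsilon b,\varepsilon^2q),\qquad\varepsilon=1/A_1>0,$$
with $\chi$ smooth near $(0,0)$. By uniqueness, $\chi(b,0)=(\operatorname{diag}(1,B_j))_j$. Thus $(O,\varepsilon,b,q)$ are coordinates on an open subset of the bundle of framed networks. Also $Y_j=0$ when $q=0$, so $Y_j$ extends smoothly across $\varepsilon=0$.

*The vector field.* Lift the ascent flow by transporting frames, and multiply its vector field by $\varepsilon^{N-2}$. By homogeneity and (6), the result has the form
$$O_j'=O_j\bar\Omega_j,\qquad\varepsilon'=-\varepsilon g,\qquad b'=\varepsilon^{N-2}\nabla f_\Psi(b)+\varepsilon^{-1}\mathcal R,$$
$$q_j'=\text{first row of }\ D_j(\tilde w)\bar\Omega_j-\bar\Omega_jD_j(\tilde w).$$
Here $\bar\Omega_j$, $g$ and $\mathcal R$ are smooth functions of $(O,\varepsilon b,\varepsilon^2q)$. By (6), $\mathcal R$ vanishes when its last argument does. So $\varepsilon^{-1}\mathcal R$ is $\varepsilon$ times a smooth function. The symmetric matrix $D_j(\tilde w)$ has first row $q_j$ and lower block $D_j(b)+Y_{j+1}^\top Y_{j+1}$, so it is smooth too. The vector field therefore extends smoothly across $\varepsilon=0$.

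At $\varepsilon=0$, the functions $g$ and $\bar\Omega_j$ are read off from the network $W_j=u_ju_{j-1}^\top$, where $u_j$ is the first column of $O_j$. Put $\phi=u_N^\top\Phi u_0$. At that network,
$$\nabla_1f=u_1u_N^\top\Phi,\qquad\nabla_Nf=\Phi u_0u_{N-1}^\top,\qquad\nabla_jf=\phi W_j\quad(1<j<N).$$
It follows that $g=\phi$, that $\bar\Omega_j=0$ for $0<j<N$, that $b'=0$ and $q'=0$, and that
$$u_0'=\Phi^\top u_N-\phi u_0,\qquad u_N'=\Phi u_0-\phi u_N .$$

Hence $\mathcal E=\{\varepsilon=0,\ \phi=\sigma_1\}$ is a manifold of zeros, on which $b$ and $q$ are free coordinates. The last two equations linearize to
$$(x,y)\mapsto(\Psi^\top y-\sigma_1x,\ \Psi x-\sigma_1y).$$
This map is symmetric and negative semidefinite. Its kernel is the tangent space of the manifold of top singular pairs. The only other direction transverse to $\mathcal E$ is $\varepsilon$, whose equation linearizes to $\varepsilon'=-\sigma_1\varepsilon$. So the transverse linearization is block triangular with negative eigenvalues, and (T3) applies. The limit map $\pi$ is $C^1$ and restricts to the identity on $\mathcal E$. We restrict it to a neighborhood of $\mathcal E$ on which it is a submersion.

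*Null sets.* Let $\mathcal Z\subset\mathcal E$ be the set where $(b,\Psi(O))$ is not regular. It is Borel, since regularity is defined by finitely many successive limits. It is null in $\mathcal E$, by the induction hypothesis and Fubini's theorem. Thus $\pi^{-1}(\mathcal Z)$ is null. By Fubini's theorem on the frame bundle, the networks for which every frame with $A_1,\dots,A_N>0$ lies in $\pi^{-1}(\mathcal Z)$ form a null set $\mathcal Z'$.

Now take a trajectory from Step 3 whose limit pair is not regular. Its lifts with $A_1,\dots,A_N>0$ converge to points of $\mathcal Z$, because $O$ and $b$ converge, $\varepsilon\to0$, and $q_j$ is the first row of $O_j^\top D_j(z)O_j$. These lifts differ by constant rotations, so they converge uniformly. Hence $\varphi_\tau(z)\in\mathcal Z'$ for some rational $\tau$. Each $\varphi_\tau$ is a diffeomorphism on its domain, so such $z$ form a null set. ∎

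### A.3 Proof of Lemma 3

The set $\mathcal K=\{L\le\ell_0^*+1,\ \Delta\le1\}$ is compact. Otherwise, normalizing an unbounded sequence in it would produce a balanced network of norm one with product zero, contradicting (1).

Consider the curve up to its first exit from $\mathcal K$. On each segment $\dot w=-\nabla L(w_i)$, so $e=\dot w+\nabla L(w)$ satisfies $|e|\le C\eta|\dot w|$. This gives the stated formula for $\dot L$.

Let $V$ be the finite set of critical values of $L$. By (T1) and compactness, $|\nabla L|\ge c\operatorname{dist}(L,V)^{1-\gamma}$ on $\mathcal K$. Since $-\dot L\geq c|\nabla L||\dot w|$,
$$\int_t^{t'}|\dot w|\le C\int_{L(w(t'))}^{L(w(t))}\operatorname{dist}(y,V)^{\gamma-1}dy\le C\big(L(w(t))-L(w(t'))\big)^\gamma .$$
In particular, the total length is bounded independently of $s$.

The derivative of $D_j$ along $\nabla L$ vanishes, so $|\dot D_j|\le C|e|\le C\eta|\dot w|$. Thus $\Delta(w)\le s^2\Delta(z)+C\eta\le Cs^2$. For small $s$, both inequalities defining $\mathcal K$ remain strict, and the curve never exits. ∎

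### A.4 Proof of Lemma 4

#### A.4.1 Balanced trajectories

When $\lambda_p>\lambda_{p+1}$, define the *alignment*
$$H_p(w,\Phi)=\sum_{i\le p}u_i^\top\Phi v_i,$$
where $(u_i,v_i)$ are the top singular pairs of $W$. It is continuous on this set. By Ky Fan's inequality, it is at most $\sigma_1+\dots+\sigma_p$.

**Lemma 5.** Let $1\le p\le r$, and let $\kappa>0$ be sufficiently small in terms of $\Phi$. Start the gradient flow of $L$ at a balanced network of rank $p$ with $H_p\ge\sigma_1+\dots+\sigma_p-\kappa$. Then the rank remains $p$, the flow converges to a point of $\mathcal S_p$, and the target $\Psi$ of the $p$-th deflation satisfies $\int_0^\infty|\dot\Psi|\le\kappa$.

*Proof.* The flow is balanced and bounded. By (1), as in Arora et al. (2018),
$$\dot W=\sum_{j=1}^N(WW^\top)^{(N-j)/N}(\Phi-W)(W^\top W)^{(j-1)/N}. \tag{7}$$
The analytic curve $W(t)$ has an analytic singular value decomposition with signed, unordered singular values (see Arora et al., 2019b). By (7), these obey
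$$\dot\lambda_i=N|\lambda_i|^{2-2/N}(u_i^\top\Phi v_i-\lambda_i). \tag{8}$$
Thus $|\dot\lambda_i|\le C|\lambda_i|$, and the rank is constant.

Write $W=U\Lambda V^\top$ with $\Lambda$ positive diagonal of size $p$. Complete $U$ and $V$ by transported complements $U_\perp$ and $V_\perp$, and take the blocks of $\Phi$ in these bases. Put $\Gamma=\Lambda^{1/2-1/N}$. The off-diagonal blocks of (7) give
$$\omega_N=U_\perp^\top\dot U=\Phi^{21}\Gamma^2,\qquad\omega_0^\top=\dot V^\top V_\perp=\Gamma^2\Phi^{12}.$$
The matrices $\alpha=U^\top\dot U$ and $\beta=V^\top\dot V$ are skew-symmetric. For $i\ne l$, equation (7) gives $\alpha_{il}\lambda_l-\lambda_i\beta_{il}=J_{il}\Phi^{11}_{il}$, where
$$J_{il}=J_{li}=\sum_j\lambda_i^{2(N-j)/N}\lambda_l^{2(j-1)/N}>0 .$$
Subtracting the equation for $(l,i)$ yields $(\alpha_{il}-\beta_{il})(\lambda_i+\lambda_l)=J_{il}(\Phi^{11}_{il}-\Phi^{11}_{li})$. Differentiating $H_p=\operatorname{tr}(U^\top\Phi V)$ now gives
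$$\dot H_p=\sum_{i<l}\frac{J_{il}(\Phi^{11}_{il}-\Phi^{11}_{li})^2}{\lambda_i+\lambda_l}+|\Phi^{21}\Gamma|^2+|\Gamma\Phi^{12}|^2 .$$
By (5), $\dot\Psi=-2\Phi^{21}\Gamma^2\Phi^{12}$. Hence $|\dot\Psi|\le\dot H_p$, which proves the integral bound.

Since $H_p$ is nondecreasing, Ky Fan's inequality for the other $p-1$ terms gives $u_i^\top\Phi v_i\ge\sigma_p-\kappa$ for each $i\le p$. By (8), no $\lambda_i$ with $i\le p$ approaches zero. By (T1), the flow converges to a critical point of rank $p$.

At that point $W^\top(W-\Phi)=0$ and $(W-\Phi)W^\top=0$. So $W$ is a sum of $p$ orthogonal singular components of $\Phi$, and $H_p$ is the sum of their singular values. There are finitely many such sums. For small $\kappa$, only the largest is possible, so the limit lies in $\mathcal S_p$. ∎

#### A.4.2 From one saddle to the next

Statement (4) holds for $k=0$ with $t_0=0$. Assume it for some $k<r$.

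**Step 1: the deflated equation.** Fix a neighborhood of $\mathcal S_k$ that is $(k,K)$-split. For $k=0$, any bounded neighborhood will do. Follow $(b,\Psi)=\mathcal Q_k(w,\Phi)$ from time $t_k$ for as long as $w$ stays there.

By (2), $W$ is within $|b|^N$ of a matrix of rank $k$, so $L(w)\ge\ell_k^*-C|b|^N$. If $|b|\le\rho$ on $[t_k,t]$, Lemmas 3 and 1(3) therefore give
$$\int_{t_k}^t\big(|\dot w|+|\dot\Psi|\big)\le C\rho^{N\gamma}+o(1). \tag{9}$$
Consequently there is a fixed $\rho_0>0$ such that $w$ cannot leave the neighborhood while $|b|\le\rho_0$. During that period, Lemmas 1 and 3 give
$$\dot b=-\nabla L_\Psi(b)+e,\qquad\int|e|\,dt\le Cs^2,\qquad\Delta(b)\le Cs^2 . \tag{10}$$

**Step 2: the plateau.** Let $\zeta$ be the ascent trajectory of $(z_k,\Phi_k)$, with blow-up time $\tau^*=\tau_{k+1}-\tau_k$. Fix $\bar\tau<\tau^*$. By (10), the curve $y(\tau)=b(t_k+s^{2-N}\tau)/s$ satisfies
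$$dy/d\tau=\nabla f_\Psi(y)+O(s^N|y|^{2N-1})+\tilde e,\qquad\int|\tilde e|\,d\tau\le Cs .$$
While $y$ is bounded, (9) applies with $\rho=O(s)$, so $\Psi\to\Phi_k$ uniformly. Gronwall's inequality then gives $y\to\zeta$ uniformly on $[0,\bar\tau]$. By (9), $w$ stays within $o(1)$ of $\mathcal S_k$ until the time $t'=t_k+s^{2-N}\bar\tau$. This proves the last assertion of the lemma.

**Step 3: growth of one new direction.** Fix a small $\xi>0$. In Steps 3 and 4, constants are independent of $\xi$ and $s$, and $s$ is small in terms of $\xi$.

Let $F^*>0$ be the maximum of $f_{\Phi_k}$ on the unit sphere. By regularity, we can choose $\bar\tau>\tau^*-\xi$ with
$$|\zeta(\bar\tau)|>1/\xi,\qquad f_{\Phi_k}(\hat\zeta(\bar\tau))>F^*-\xi,\qquad\big|\mathcal Q_1(\zeta(\bar\tau),\Phi_k)-(z_{k+1},\Phi_{k+1})\big|<\xi. \tag{11}$$
Choose $\rho\le\min\{\rho_0,\xi\}$ with $\rho^{N\gamma}\le\xi$. Put
$$n=|b|,\qquad F=f_\Psi(\hat b),\qquad v=\nabla f_\Psi(\hat b)-NF\hat b .$$
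Let $t''$ be the first time after $t'$ at which $n=\rho$, $n=s$, or $F=F^*/2$. On $[t',t'')$, use the time variable $d\theta=n^{N-2}dt$. Equation (10) becomes
$$\frac{d\hat b}{d\theta}=v+O(h),\qquad\frac{d\log n}{d\theta}=NF+O(h),\qquad h=n^N+|e|n^{1-N}.$$
We have $\int|e|n^{1-N}d\theta=\int(|e|/n)\,dt\le Cs$, and $NF-Cn^N\ge c$. Hence
$$n(\theta_2)\ge\tfrac12n(\theta_1)\exp\big(c(\theta_2-\theta_1)\big)\qquad(\theta_1\le\theta_2).$$
Since $n(t')\ge s/\xi$ and $n\le\rho$, the interval is finite, $n$ stays above $2s$, and
$$\int(h+s/n)\,d\theta\le C\xi,\qquad t''-t'=\int n^{2-N}d\theta\le C\xi s^{2-N}. \tag{12}$$

Next,
$$dF/d\theta\ge|v|^2-Ch-C|d\Psi/d\theta| .$$
By (9) and (12), the two negative terms have integral at most $C\xi$. Initially $F\ge F^*-\xi$, and throughout $F\le F^*+C\xi$. Therefore
$$F\ge F^*-C\xi,\qquad\int|v|^2d\theta\le C\xi. \tag{13}$$
So the interval ends with $n(t'')=\rho$. Moreover $f_{\Phi_k}(\hat b)\ge F^*-C\xi$. By Lemma 2 and compactness, the distance from $\hat b$ to $\mathcal M_{\Phi_k}$ is bounded by a quantity that tends to zero with $\xi$. In particular, $b$ is $(1,K')$-split for a fixed $K'$.

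**Step 4: the unlearned part barely moves.** On $[t',t'']$, put
$$(b^+,\Psi^+)=\mathcal Q_1(b,\Psi)=\mathcal Q_{k+1}(w,\Phi).$$
By Step 2 and (11), we can choose the frame at $t'$ so that $(b^+/s,\Psi^+)$ starts within $\xi$ of $(z_{k+1},\Phi_{k+1})$.

Apply Lemma 1(2) to (10), using $|\dot b|\le Cn^{N-1}+|e|$ and $n\geq s$. This gives
$$|\dot b^+|\le C\big(|b^+|^{N-1}+s^2n^{N-3}+|e|\big).$$
As long as $|b^+|\le(|z_{k+1}|+1)s$, the total variation of $b^+$ is therefore at most
$$Cs\int(s/n)\,d\theta+Cs^2\le C\xi s .$$
For small $\xi$, the assumed bound on $|b^+|$ thus persists up to $t''$.

To control $\Psi^+$, write $\hat b=(Z_1,\dots,Z_N)$ and $Z=Z_{1:N}$. The definition of $v$ gives
$$Z^\top\Psi=Z_1^\top(v_1+NFZ_1),\qquad\Psi Z^\top=(v_N+NFZ_N)Z_N^\top .$$
Express these identities in the frame of $\hat b$. There $Z$ is block diagonal, with first entry bounded away from zero. By Lemma 1(1), the off-diagonal blocks of $Z_1^\top Z_1$ and $Z_NZ_N^\top$ are $O(s^2/n^2)$. Taking the upper right block of the first identity and the lower left block of the second gives
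$$|\Psi^{12}|+|\Psi^{21}|\le C(|v|+s^2/n^2).$$
Since $v$ is bounded, Lemma 1(3) yields
$$|d\Psi^+/d\theta|\le|d\Psi/d\theta|+C(|v|^2+h+s/n).$$
By (9), (12) and (13), the right side has integral at most $C\xi$. We conclude that at time $t''$,
$$|b^+/s-z_{k+1}|+|\Psi^+-\Phi_{k+1}|\le C\xi. \tag{14}$$

**Step 5: arrival.** Given any sequence $s\to0$, pass to a subsequence along which $w(t'')\to w^\circ$. The limit is balanced. It has rank $k+1$, because at time $t''$ we have $\lambda_{k+1}\ge c\rho^N$ and $\lambda_{k+2}\le|b^+|^N\to0$.

At time $t''$,
$$H_{k+1}(w,\Phi)=H_k(w,\Phi)+H_1(\hat b,\Psi).$$
The first term equals $\sigma_1+\dots+\sigma_k$ on $\mathcal S_k$. The second equals $\sigma_{k+1}$ on $\mathcal M_{\Phi_k}\times\{\Phi_k\}$. By (9), Step 3 and continuity, $w^\circ$ satisfies the hypothesis of Lemma 5 with $p=k+1$ and some $\kappa(\xi)$ that tends to zero with $\xi$.

Let $w^\circ(\cdot)$ be the gradient flow from $w^\circ$. Choose $T_0$ with $\operatorname{dist}(w^\circ(T_0),\mathcal S_{k+1})\le\xi$. By Lemma 3 and Gronwall's inequality, $w(t''+\cdot)$ and its velocity converge uniformly on $[0,T_0]$ to $w^\circ(\cdot)$ and its velocity. The limiting arc is a compact set of balanced networks of rank $k+1$. So Lemma 1 applies at level $k+1$, with constants that may depend on the arc but not on $s$.

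It gives $|\dot b^+|=O(|b^+|^{N-1}+s^2)$, so $b^+$ changes by $O(s^2)$ on this interval. By (5),
$$|\dot\Psi^+|=\big|(I-\Pi_N)(\dot\Pi_N\Phi+\Phi\dot\Pi_0)(I-\Pi_0)\big|,$$
which is continuous in $(w,\dot w)$. By Lemma 5, $\Psi^+$ therefore changes by at most $\kappa(\xi)+o(1)$.

Combining this with (12) and (14), all errors in (4) at level $k+1$ and time $t''+T_0$ are at most $C\xi+\kappa(\xi)+o(1)$. Both $\xi$ and the original sequence were arbitrary. Hence the infimum of the total error over times and frames tends to zero as $s\to0$. This proves (4) for $k+1$. ∎

### A.5 Proof of Theorem 2

Put $R=Ms$, and note that $M\ge10P\geq10N\ge30$. By Markov's inequality, $|w_0|\le R/2$ except with probability $4P/M^2$.

**Step 1: descent.** We show that $|w_0|\le R/2$ implies, for all $i$,
$$\max_j\|W_j\|\le4^{1/N}\ \text{ at }w_i,\qquad\ell(i+1)\le\ell(i)-\tfrac\eta2|\nabla L(w_i)|^2. \tag{15}$$
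The argument follows the induction of Arora et al. (2019a), but needs no margin.

Suppose a network has $L\le1$ and $\Delta\le\nu:=1/(3N^2)$, and that $m=\max_j\|W_j\|\ge1$. The matrices $W_{j+1:N}(W_jW_j^\top)^jW_{j+1:N}^\top$ run from $WW^\top$ at $j=1$ to $(W_NW_N^\top)^N$ at $j=N$. The $j$-th and $(j+1)$-th differ by at most $j\nu m^{2N-2}$. Also $\|W_N\|^2\ge m^2-N\nu$. Hence
$$\|W\|^2\ge m^{2N}\big(1-\tfrac32N^2\nu\big)=m^{2N}/2 .$$
Since $\|W\|\le1+\sqrt2$, we get $m^N<4$.

A step from such a network moves each layer by at most $6\eta\le5^{1/N}-4^{1/N}$. On the convex set $\{\max_j\|W_j\|\le5^{1/N}\}$, the Hessian has norm at most $25N+30N\le1/\eta$. This gives the descent inequality for that step.

The step changes each $D_j$ by at most $\eta^2|\nabla L|^2$. Summing over all steps so far gives $\Delta\le|w_0|^2+2\eta\ell(0)\le\nu$. The hypotheses $L\le1$ and $\Delta\le\nu$ therefore persist, and (15) follows by induction.

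**Step 2: escape.** Set
$$g=(s/M)^{N-1},\qquad S=\frac{16R^N}{g^2}=16M^{3N-2}s^{2-N},\qquad T_1=\lceil S/\eta\rceil,\qquad\mu=\frac{s^2}{8NS}.$$
Let $E$ be the event that $|w_0|\le R/2$ and $\ell(T_1)>\frac12-\mu$. On $E$ we have $\ell(0)\le\frac12+R^N/2$. Since $\mu\le R^N/2$, inequality (15) gives
$$\eta\sum_{i<T_1}|\nabla L(w_i)|^2\le2R^N. \tag{16}$$
Up to step $T_1$, we also have $\langle w,\nabla L\rangle=N\langle W,W-\Phi\rangle\ge N(L-\frac12)\ge-N\mu$. Using $\eta T_1\le2S$ and $R^N\le s^2$, we obtain
$$|w_i|^2\le|w_0|^2+4N\mu S+2\eta R^N\le|w_0|^2+s^2\le R^2\qquad(i\le T_1). \tag{17}$$

On the ball of radius $R$, every entry of $\nabla^2L$ is at most $3R^{N-2}$ in absolute value. The diagonal entries are at most $R^{2N-2}$, because $W$ is affine in each weight. In particular $\eta\|\nabla^2L\|\le1/2$, so the update map is injective on the ball. From $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
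$$\log\det(I-\eta\nabla^2L)\ge-\eta PR^{2N-2}-9\eta^2P^2R^{2N-4}\ge-\eta P^2R^{2N-4}.$$
Over $T_1$ steps, these losses total at most
$$2SP^2R^{2N-4}=32P^2M^{5N-6}s^{N-2}\le32P^2/M^2<\tfrac12 .$$
So for $i\le T_1$, the map $w_0\mapsto w_i$ is injective on $E$, with Jacobian determinant at least $\exp(-1/2)$. By (17), the Gaussian density at $w_0$ is at most $\exp(1/2)$ times its value at $w_i$. Changing variables gives, for every Borel set $\mathcal A$,
$$\mathbb P(E\text{ and }w_i\in\mathcal A)\le3\,\mathbb P(w_0\in\mathcal A). \tag{18}$$

Take $\mathcal A=\{|W_{2:N}|<g\}$. At initialization, $|W_{2:N}|/s^{N-1}$ is distributed as a product of $N-1$ chi variables. Each is below $1/M$ with probability at most $1/M$, so $\mathbb P(w_0\in\mathcal A)\le N/M$.

At points of the ball outside $\mathcal A$, we have $|\nabla L|\ge|W_{2:N}||W-\Phi|\ge g/2$. By (16), on $E$ at most $8R^N/(\eta g^2)\le T_1/2$ of the first $T_1$ iterates lie outside $\mathcal A$. Averaging (18) over $i<T_1$ gives $\mathbb P(E)\le6N/M$.

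Thus, with probability at least $1-4P/M^2-6N/M\ge1-\delta$, both (15) and $\ell(T_1)\le\frac12-\mu$ hold.

**Step 3: convergence.** For $i\ge T_1$, put $u_i=\frac12-\ell(i)\ge\mu$. By (15), $u_i\le|W|\le2|W_{2:N}|$. Hence $|\nabla L(w_i)|^2\ge u_i^2\ell(i)/2$, and
$$\ell(i+1)\le\ell(i)\,(1-\eta u_i^2/4).$$
While $u_i\le1/4$, it increases by at least $\eta u_i^2/16$ per step. Going from $x$ to $\min\{2x,1/4\}$ therefore takes at most $17/(\eta x)$ steps. So $u_i\ge1/4$ after at most
$$T_1+\frac{34}{\eta\mu}\le\frac{2S+4352\,NM^{3N-2}s^{-N}}\eta\le\frac{16}\eta\Big(\frac{M^3}s\Big)^N$$
iterations in total. From then on, the loss contracts by a factor $1-\eta/64$ per step, which proves the theorem. ∎
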